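# Barycentric cells for randomly placed measurements

Claude

*Autonomous unpublished manuscript*

**Summary**

The passage from $N$ point measurements to a continuous field uses cells which ideally have equal volumes and have the measurement points as barycenters. We determine how small such cells can be when the points are independent and uniform on the flat $D$-dimensional torus, volumes and barycenters are prescribed exactly, and the cells are arbitrary measurable sets.

For $D\le3$ the least possible radius of the largest cell, multiplied by $N^{1/4}$, converges in law to a functional of the Wiener measure.

For every $D\ge4$ this radius is, with probability tending to one, within a constant factor of the radius of the largest empty ball.

For every sufficiently large $D$ the two radii are exactly equal with probability tending to one.

Two examples describe the consequences for the generalized Nyquist relation.

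## 1. Introduction

In this section we recall how cells enter the continuous description of a set of measurements, and formulate a question which that description leaves open.

A smooth field $y$ is observed at $N$ points, $Y_i=y(t_i)+\nu_i$, with independent noises of variance $\sigma_\nu^2$. Sansó and Sona (1995) split the region into cells $T_i\ni t_i$, give $Y_i$ the weight $|T_i|$, and compare the result with an observation equation driven by a Wiener measure. For a constant density of measurements on a region of unit volume, their comparison uses two properties:

$$|T_i|=\frac1N,\qquad \int_{T_i}(t-t_i)\,dt=0. \tag{1.1}$$

The first, their (2.7) taken as an equality, gives the noise the correct variance. The second, assumed for their (2.44), removes the linear term of $y$. Thus, if $T_i$ lies in the closed ball $B(t_i,r)$,

$$\Big|\frac1{|T_i|}\int_{T_i}y\,dt-y(t_i)\Big|\le\frac{r^2}2\sup\|\nabla^2y\| . \tag{1.2}$$

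They evaluate this error for cubic cells, with $r$ of order $N^{-1/D}$. Requiring it to be much smaller than $\sigma_\nu$ gives their generalized Nyquist relation.

They also point out that the $t_i$ may come from independent sampling. Such points are not the centers of cubic cells, so we ask: *how small can cells satisfying (1.1) be around a random sample?*

Let $t_1,\dots,t_N$ be independent and uniform on $T=\mathbb R^D/\mathbb Z^D$. Let $r_N$ be the infimum of the $r<1/2$ for which $T$ has a measurable partition satisfying (1.1) and $t_i\in T_i\subset B(t_i,r)$. We put $r_N=1/2$ if there is none.

There is one evident obstruction. The balls must cover $T$, so $r$ cannot be less than

$$R_N=\max_t\min_i|t-t_i|,$$

the radius of the largest empty ball. By Janson (1986), $N|B(0,R_N)|-\log N-(D-1)\log\log N$ is bounded in probability. Define $h_N$ by $N|B(0,h_N)|=\log N$, and write w.h.p. for "with probability tending to one as $N\to\infty$, with $D$ fixed". Then for $D\ge2$

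$$h_N\le R_N\le(1+o(1))h_N\quad\text{w.h.p.} \tag{1.3}$$

Finally let $W$ be the Wiener measure (white noise) of unit intensity on $T$, with its spatial mean removed. Put

$$\Lambda=\sup\Big\{2W(f):\ f\in C^\infty(T),\ \int_T\lambda_+(\nabla^2f)\,dt\le1\Big\}, \tag{1.4}$$

where $\lambda_+$ is the positive part of the largest eigenvalue.

**Theorem 1.1**

(a) *If $D\le3$, then $0<\Lambda<\infty$ almost surely and $\sqrt N\,r_N^2\to\Lambda$ in law.*

(b) *If $D\ge4$, there is a constant $C_D$ such that $R_N\le r_N\le C_DR_N$ w.h.p.*

(c) *There is an absolute constant $D_0$ such that, for every $D\ge D_0$,*

$$\Pr\{r_N=R_N\}\to1 .$$

**Remark 1.1**

Without the barycenter condition this is the minimax matching problem. Its value has order $N^{-1/2}(\log N)^{3/4}$ for $D=2$ (Leighton and Shor 1989) and order $R_N$ for $D\ge3$ (Shor and Yukich 1991). For the leading constant in the plane, cfr. Cheng et al. (2026).

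The barycenter condition therefore moves the critical dimension from two to four. In the new critical dimension, however, no logarithmic factor is lost with respect to $R_N$. Since the minimax matching distance lies between $R_N$ and $r_N$, part (c) also sharpens the Shor–Yukich estimate to an identity on tori of large dimension.

**Remark 1.2**

Cells of equal volume centered on their sites are usually produced by moving the sites (cfr. Balzer et al. 2009). With fixed sites, (1.1) describes a martingale coupling in the sense of Strassen (1965). The link between such couplings and the operator $\operatorname{div}\operatorname{div}$ is known (cfr. Huesmann and Trevisan 2019; Bołbotowski and Bouchitté 2024). Smoothing the sample and then solving a linear equation is the method of Caracciolo et al. (2014) and Ambrosio et al. (2019) for ordinary matching.

The closest random model known to us is the divisible sandpile of Levine et al. (2016), whose critical dimension is also four. There mass is spread isotropically, with no bound on the displacement. For $D=4$ their estimate suggests a radius $N^{-1/4}(\log N)^{1/2}$, whereas (b) gives $N^{-1/4}(\log N)^{1/4}$. We know of no published study of $r_N$.

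## 2. Cells and spreadings

In this section the construction of cells is reduced to finding bounded solutions of a linear equation. This already proves (b) for $D\ge5$. Through Section 4, the constants $C,c>0$ depend only on $D$. Matrices carry the Euclidean norm.

**Lemma 2.1**

*Let $r<1/2$. Suppose that measurable functions $\chi_i\ge0$ vanish outside $B(t_i,r)$ and satisfy*

$$\sum_i\chi_i=1\ \text{a.e.},\qquad\int\chi_i=1/N,\qquad\int(t-t_i)\chi_i=0 .$$

*Then $r_N\le r$.*

We use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless signed measures $m_k$ and a finite measurable partition of unity $\{\chi_i\}$, it provides a measurable partition with $m_k(T_i)=\int\chi_i\,dm_k$ for all $i,k$. Apply it to $dt$, to the restrictions of $dt$ to the complements of the balls, and to the components of $(t-t_j)1_{B(t_j,r)}dt$. A correction on a null set gives the required cells. ∎

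By weak compactness of the $\chi_i$, the lemma also shows that $r_N$ is lower semicontinuous in the points, hence measurable.

A *spreading of range $r$* is a Markov kernel that moves mass from $x$ to $x+z$, where $z$ has mean zero given $x$ and $|z|\le r$. Ranges add under composition. By Lemma 2.1, $r_N\le r$ whenever a spreading of range $r$ carries $\mu_N=N^{-1}\sum\delta_{t_i}$ to $dt$.

Write $F_\varepsilon=\varepsilon^{-D}F(\cdot/\varepsilon)$, and let $U$ be the uniform probability density on the unit ball. Fix a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Let $\varphi$ be the probability density proportional to $\vartheta(D(1-|z|))$. Then, with an absolute constant,

$$\varphi\le2U,\qquad|\nabla^2\varphi|\le CD^2U. \tag{2.1}$$

**Lemma 2.2**

*Let $g\ge1/2$ be a density, and let $g'-g=\operatorname{div}\operatorname{div}\Sigma$ with $\|\Sigma\|_\infty\le cs^2$. Then a spreading of range $3s$ carries $g$ to $g'*\psi_s$, where $\psi_s=\varphi_s*U_{2s}$.*

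Indeed, give $z$ the conditional density

$$\psi_s(z)+g(x)^{-1}(\Sigma*U_{2s})(x):\nabla^2\varphi_s(z).$$

It has mass one and mean zero. It is nonnegative for small $c$, because $\psi_s=|B(0,2s)|^{-1}$ on the support of $\varphi_s$. The image of $g$ is $g*\psi_s+\operatorname{div}\operatorname{div}(\Sigma*\psi_s)=g'*\psi_s$. ∎

Now put $\xi_N=\sqrt N(dt-\mu_N)$. Bernstein's inequality gives, for $q>0$ and $p\ge2$,

$$\Pr\big\{|\xi_N(F)|>\sqrt{2q}\,\|F\|_2+2qN^{-1/2}\|F\|_\infty\big\}\le2e^{-q}, \tag{2.2}$$

$$(E|\xi_N(F)|^p)^{1/p}\le C\big(\sqrt p\,\|F\|_2+pN^{-1/2}\|F\|_\infty\big). \tag{2.3}$$

For $p\ge2D$, Morrey's inequality on balls of radius $\varepsilon$ reads

$$\|v\|_\infty\le C\varepsilon^{-D/p}\big(\|v\|_p+\varepsilon\|\nabla v\|_p\big). \tag{2.4}$$

Let $F$ be smooth and supported in $B(0,2)$, and let $\varepsilon\le1/8$. Combining the last two estimates,

$$\big(E\|\xi_N*F_\varepsilon\|_\infty^p\big)^{1/p}\le C_F\,\varepsilon^{-D/2}\sqrt p
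\quad\text{if }\max(2D,\log\tfrac1\varepsilon)\le p\le N\varepsilon^D . \tag{2.5}$$

Let $h$ be a power of $2$ between $C_0h_N$ and $2C_0h_N$, with $C_0$ large. Taking $p=\log N$, we find that w.h.p.

$$g=\mu_N*\varphi_h\quad\text{satisfies}\quad\|g-1\|_\infty\le1/2. \tag{2.6}$$

The passage from $\mu_N$ to $g$ is a spreading of range $h$.

By Newton's theorem, $\varphi-\varphi_2=\Delta K$ with $K$ smooth and supported in $B(0,2)$. For dyadic $\eta\in(h,1/8]$, a sum over dyadic $\varepsilon$ gives

$$\xi_N*(\varphi_h-\varphi_\eta)=\Delta u_{h,\eta},\qquad u_{h,\eta}=\sum_{h\le\varepsilon<\eta}\varepsilon^2\,\xi_N*K_\varepsilon . \tag{2.7}$$

Note that $\Delta u=\operatorname{div}\operatorname{div}(uI)$, and that $\Delta^{-1}$ is bounded on the functions of mean zero in $L^\infty(T)$.

Suppose $D\ge5$. Take $\eta=1/8$ and use (2.5) with $p=\log N$, both in (2.7) and for $\xi_N*\varphi_\eta$. The smallest scale dominates, so w.h.p. $1-g=\Delta u$ with

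$$\|u\|_\infty\le Ch^{2-D/2}\sqrt{\log N/N}\le Ch^2 .$$

Lemma 2.2 with $g'=1$ gives $r_N\le Ch$. By (1.3), this proves (b) for $D\ge5$.

## 3. Low dimensions and the Wiener measure

In this section $D\le3$, and we prove (a).

The Gaussian field $u=\Delta^{-1}W$ satisfies $E|u(x)-u(x')|^2\le C|x-x'|$, so it is continuous. Moreover $\int|\Delta f|=2\int(\Delta f)_+\le2D\int\lambda_+(\nabla^2f)$. Hence $\Lambda\le4D\|u\|_\infty<\infty$. Also $\Lambda>0$, since $W\ne0$.

Dirac masses belong to the Hilbert space $H^{-2}(T)$, so $\xi_N\to W$ in law in that space. As $r_N$ is a function of $\xi_N$, Skorokhod's representation lets us assume almost sure convergence.

For the lower bound, let a partition satisfy (1.1) with radius $r$. Taylor's formula on each cell gives, for smooth $f$,

$$2\xi_N(f)\le\sqrt N\,r^2\Big(\int\lambda_+(\nabla^2f)\,d\mu_N+C_f\,r\Big).$$

Along any subsequence on which $\sqrt N r_N^2$ is bounded we have $r_N\to0$, while $\mu_N\to dt$ weakly. Therefore

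$$\liminf\sqrt N\,r_N^2\ge\Lambda. \tag{3.1}$$

For the upper bound, consider the measurable symmetric fields $\Sigma\ge0$ with $\operatorname{Tr}\Sigma\le\Lambda$. They form a weak-\* compact convex set, on which the maximum of $\int\Sigma:\nabla^2f$ is $\Lambda\int\lambda_+(\nabla^2f)$. By (1.4) and the separation theorem, one of them solves $\frac12\operatorname{div}\operatorname{div}\Sigma=W$.

Fix $\tau>0$ and a dyadic $\eta\le1/8$, and put

$$\Sigma'=\Sigma*\varphi_\eta+\tau I,\qquad\zeta=W*\varphi_\eta=\tfrac12\operatorname{div}\operatorname{div}\Sigma',\qquad\kappa=N^{-1/4}.$$

We carry $\mu_N$ to $dt$ by four spreadings.

The first takes $\mu_N$ to $g=1-\kappa^2\xi_N*\varphi_h$. Its range is $h=o(\kappa)$.

The second is given by Lemma 2.2 with $s=\tau\kappa$ and $g'=1-\kappa^2\xi_N*\varphi_\eta$, so that $g'-g=\kappa^2\Delta u_{h,\eta}$. By (2.5), with the least admissible $p$ at each scale, $E\|u_{h,\eta}\|_\infty\le C\eta^{1/4}$. The lemma thus applies outside an event of probability at most $C\eta^{1/4}\tau^{-2}+o(1)$. The resulting density is $1-\kappa^2\zeta+o(\kappa^2)$, uniformly on $T$.

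For the third, let $\theta$ be uniform on the unit sphere and define

$$Z(x,\theta)=\sqrt{\operatorname{Tr}\Sigma'}\,\frac{\Sigma'^{1/2}\theta}{|\Sigma'^{1/2}\theta|},\qquad w(x,\theta)=\frac{D\,|\Sigma'^{1/2}\theta|^2}{\operatorname{Tr}\Sigma'} .$$

These functions are smooth, and $E_\theta w=1$, $E_\theta(wZ)=0$, $E_\theta(wZ\otimes Z)=\Sigma'$. Moving $x$ to $x+\kappa Z$ with weight $w$ is therefore a spreading of range $\kappa\sqrt{\Lambda+D\tau}$.

For small $\kappa$ each map $x\mapsto x+\kappa Z$ is a diffeomorphism. By the change of variables formula, a smooth function $v$ is carried to

$$v+\tfrac12\kappa^2\operatorname{div}\operatorname{div}(v\Sigma')+O(\kappa^3).$$

Apply this to $v=1$ and $v=\zeta$. The operator is positive, hence uniformly bounded on $L^\infty$, which takes care of the remainder $o(\kappa^2)$. Our density becomes $1+o(\kappa^2)$.

Its difference from $1$ is the Laplacian of a function which is uniformly $o(\kappa^2)$. Lemma 2.2 then supplies a fourth spreading, of range $o(\kappa)$, which reaches $dt$ exactly. Consequently

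$$\limsup_N\Pr\big\{N^{1/4}r_N>\sqrt{\Lambda+D\tau}+4\tau\big\}\le C\eta^{1/4}\tau^{-2}.$$

Let $\eta\to0$ and then $\tau\to0$. Together with (3.1), this proves (a). ∎

## 4. The critical dimension

In this section $D=4$. All the scales in (2.7) now contribute equally, and adding their contributions is too wasteful. We work with the dual inequality and average the noise along the level surfaces of a test function. These surfaces are three-dimensional, which makes the cost of the averaging summable.

Let $P_r$ be convolution with the Poisson kernel $P_r(x)=c\,r(r^2+|x|^2)^{-5/2}$ of $\mathbb R^4$, acting on periodic functions. Its multiplier is $e^{-2\pi r|k|}$, and

$$r|\nabla P_r|+r|\partial_rP_r|\le CP_r,\qquad P_r(x+x')\le CP_r(x)\quad(|x'|\le r). \tag{4.1}$$

For $|\theta|\le1$ put $L_\theta=I-\theta\otimes\theta$. Let $z$ be a standard Gaussian vector, and let $Q$ range over the monomials of degree at most two. Define

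$$A_{r,\theta,Q}G(x)=E_z\{Q(z)\,G(x+rL_\theta z)\},$$

$$Z_r[G]=\max_Q\sup_{|\theta|\le1}\big(|A_{r,\theta,Q}G|+r|A_{r,\theta,Q}\nabla G|\big).$$

**Lemma 4.1**

*For a smooth vector field $G$ and a smooth function $w$ on $T$,*

$$\Big|\int G\cdot\nabla w\Big|\le\sup_\theta\|A_{1,\theta,1}G\|_\infty\|\nabla w\|_1+C\int_0^1\Big(\int Z_r[G]^2|\nabla w|\Big)^{1/2}\big(\|\nabla w\|_1-\|P_r\nabla w\|_1\big)^{1/2}\frac{dr}r .$$

The last factor is a version of the excess used in the theory of minimal surfaces. To prove the lemma, assume $w$ nonconstant and write $\nabla w=|\nabla w|\,\omega$ with $|\omega|=1$.

Let $\theta_r(x)$ be the mean of $\omega$ under the probability measure proportional to $P_r(x-y)|\nabla w(y)|\,dy$. Its variance is $e_r(x)^2=1-|\theta_r(x)|^2$. By (4.1),

$$r|\nabla\theta_r|+r|\partial_r\theta_r|\le Ce_r. \tag{4.2}$$

If $|x-x'|\le r$, the probability measures at $x$ and $x'$ are comparable. Hence $e_r(x)^2+|\theta_r(x)-\theta_r(x')|^2\le Ce_r(x')^2$, and so

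$$e_r(x)^2+|\omega(x)-\theta_r(x)|^2\le C\big(e_r(x')^2+|\omega(x)-\theta_r(x')|^2\big).$$

Multiply by $P_r(x'-x)|\nabla w(x)|$ and integrate over $|x-x'|\le r$. This yields

$$\int\big(e_r^2+|\omega-\theta_r|^2\big)|\nabla w|\le C\int e_r^2\,P_r|\nabla w|\le C\big(\|\nabla w\|_1-\|P_r\nabla w\|_1\big). \tag{4.3}$$

Now set

$$V=L_{\theta_r(x)}z,\qquad H(x)=G(x+rV),\qquad\mathcal I(r)=E_z\int H\cdot\nabla w .$$

Then $\mathcal I(0+)=\int G\cdot\nabla w$, and $|\mathcal I(1)|$ is at most the first term in the lemma. The chain rule gives

$$\partial_rH=(V\cdot\nabla)H+\nabla G(x+rV)\,\big(r\partial_rV-r(V\cdot\nabla)V\big).$$

Since $\operatorname{div}(H\otimes V-V\otimes H)$ is divergence free,

$$\int\big((V\cdot\nabla)H\big)\cdot\nabla w=\int\big((H\cdot\nabla)V-H\operatorname{div}V\big)\cdot\nabla w+\int(\operatorname{div}H)\,V\cdot\nabla w .$$

After this substitution, each term of $\mathcal I'(r)$ consists of $G$ or $\nabla G$ at $x+rV$, multiplied by a polynomial in $z$ of degree at most two. Each contains either a derivative of $\theta_r$, controlled by (4.2), or the factor $V\cdot\nabla w=(z\cdot L_{\theta_r}\omega)|\nabla w|$. As $|L_\theta\omega|\le2|\omega-\theta|$, taking the expectation in $z$ first gives

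$$|\mathcal I'(r)|\le\frac Cr\int Z_r[G]\,\big(e_r+|\omega-\theta_r|\big)|\nabla w| .$$

Schwarz's inequality and (4.3) finish the proof. ∎

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Pi$ be the Fourier multiplier $\chi(h|k|)$.

**Theorem 4.1**

*For $D=4$, w.h.p. and simultaneously for all smooth $f$,*

$$|\Pi\xi_N(f)|\le C\sqrt{\log N}\int_T|\nabla^2f|. \tag{4.4}$$

To prove this, define scalar fields $G^\varepsilon$ by

$$\widehat{G^\varepsilon}(k)=\varepsilon|k|\,\chi'(\varepsilon|k|)\,e^{2\pi\varepsilon|k|}\,|2\pi k|^{-2}\,\hat\xi_N(k).$$

These coefficients vanish outside $1/\varepsilon\le|k|\le2/\varepsilon$ and are bounded by $C\varepsilon^2|\hat\xi_N(k)|$. Since $\hat\xi_N(0)=0$,

$$\Pi\xi_N(f)=\sum_{j=1}^4\int_h^2\Big(\int G^\varepsilon\,\partial_jP_\varepsilon(\partial_jf)\Big)\frac{d\varepsilon}\varepsilon .$$

Fix $j$ and put $v=\partial_jf$. Apply Lemma 4.1 to $w=P_\varepsilon v$ and to $G^\varepsilon$ times the $j$-th coordinate vector. Introduce

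$$S(y)^2=\int_h^2\!\int_0^1\Big(\frac r\varepsilon\Big)^{1/2}P_\varepsilon\big(Z_r[G^\varepsilon]^2\big)(y)\,\frac{dr}r\frac{d\varepsilon}\varepsilon .$$

The function $m(\varepsilon)=\|P_\varepsilon\nabla v\|_1$ decreases to zero. Hence

$$\int_0^\infty\!\!\int_0^\infty\Big(\frac r\varepsilon\Big)^{-1/2}\big(m(\varepsilon)-m(\varepsilon+r)\big)\frac{dr}r\frac{d\varepsilon}\varepsilon=m(0)\int_0^\infty\frac{\log(1+s)}{s^{3/2}}\,ds=C\|\nabla v\|_1 .$$

Using $|\nabla w|\le P_\varepsilon|\nabla v|$ and Schwarz's inequality in $(\varepsilon,r)$, we obtain

$$|\Pi\xi_N(f)|\le C\Big(\|S\|_\infty+\int_h^2\sup_\theta\|A_{1,\theta,1}G^\varepsilon\|_\infty\frac{d\varepsilon}\varepsilon\Big)\|\nabla^2f\|_1. \tag{4.5}$$

It remains to estimate the two random quantities, which no longer involve $f$. Put $b=1+r/\varepsilon$. For $|k|\le2/\varepsilon$, the multiplier of $A_{r,\theta,Q}$ is bounded by $Ce^{-r^2|L_\theta k|^2}$, and its gradient in $\theta$ by $b$ times this quantity. Moreover $|L_\theta k|$ is at least the distance from $k$ to a line through $0$ and $\theta$. Comparison with an integral gives, for $r\le1$,

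$$\sum_{|k|\le2/\varepsilon}e^{-r^2|L_\theta k|^2}\le C\varepsilon^{-4}b^{-3}. \tag{4.6}$$

By (2.2), w.h.p. $|\hat\xi_N(k)|\le C\sqrt{\log N}$ for all $|k|\le2/h$. Then (4.6) gives $\|A_{1,\theta,1}G^\varepsilon\|_\infty\le C\varepsilon\sqrt{\log N}$. This bounds the integral in (4.5) by $C\sqrt{\log N}$.

Next fix $x$, and let $X(\theta)$ be $A_{r,\theta,Q}G^\varepsilon(x)$ or a component of $\varepsilon A_{r,\theta,Q}\nabla G^\varepsilon(x)$. By (4.6), $X(\theta)=\xi_N(F)$ for a trigonometric polynomial $F$ with

$$\|F\|_2\le Cb^{-3/2},\qquad\|F\|_\infty\le C\varepsilon^{-2}\|F\|_2\le C\sqrt N\|F\|_2. \tag{4.7}$$

The same holds for $b^{-1}\nabla_\theta X$. Apply (2.3) with $p=32$, and (2.4) in the variable $\theta$ at scale $1/b$. We get $E\sup_\theta X^2\le Cb^{-3+1/4}$, whence

$$E\,Z_r[G^\varepsilon](x)^2\le Cb^{-3/4},\qquad E\,S(y)^2\le C\log N .$$

For fixed $y$, the quantity $S(y)$ is a seminorm of the coefficients $\hat\xi_N(k)$, $0<|k|\le2/h$. Whatever these coefficients are, (4.7) gives

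$$Z_r[G^\varepsilon]^2\le Cb^{-1}\sum_{1/\varepsilon\le|k|\le2/\varepsilon}|\hat\xi_N(k)|^2,\qquad S(y)^2\le C\sum_{0<|k|\le2/h}|\hat\xi_N(k)|^2 .$$

By duality, $S(y)=\sup_F\xi_N(F)$ over a countable symmetric family of functions of mean zero, with $\|F\|_2\le C$ and $\|F\|_\infty\le Ch^{-2}$. For such a family, Talagrand's inequality in the form of Bousquet (2002) states

$$\Pr\big\{S(y)>2ES(y)+\sqrt{2q}\,\sup\|F\|_2+2qN^{-1/2}\sup\|F\|_\infty\big\}\le e^{-q}.$$

With $q=2\log N$ the threshold is at most $C\sqrt{\log N}$. By (4.1), $S(y')\le CS(y)$ when $|y-y'|\le h$. A union bound over $O(N)$ points gives $\|S\|_\infty\le C\sqrt{\log N}$ w.h.p., which proves (4.4). ∎

By the Hahn–Banach theorem, (4.4) gives $\Pi\xi_N=\operatorname{div}\operatorname{div}\Sigma$ with $\|\Sigma\|_\infty\le C\sqrt{\log N}$. With $g$ as in (2.6),

$$1-g=N^{-1/2}\operatorname{div}\operatorname{div}(\Sigma*\varphi_h)+(I-\Pi)(1-g).$$

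The multiplier $(1-\chi(|k|))|k|^{-2}$ has an integrable kernel on $\mathbb R^4$. The last term is therefore $\Delta u$ with $\|u\|_\infty\le Ch^2$. Since also $\sqrt{\log N/N}\le Ch^2$, Lemma 2.2 gives $r_N\le Ch$ w.h.p. This completes the proof of (b). ∎

## 5. High dimensions and the largest empty ball

In this section we prove (c). Spreadings can no longer be composed, because the whole range $R_N$ is needed to reach the center of the largest empty ball. We construct the functions of Lemma 2.1 directly.

From now on $C,c>0$ are absolute constants, $D$ is large and fixed, and $o(1)$ refers to $N\to\infty$, uniformly on $T$. We measure lengths in units of $R_N$, and volumes in units of $|B(0,R_N)|$. All densities and convolutions refer to these units. In particular the ball $B_x=B(x,1)$ has volume one, and $U$ is the indicator of the unit ball.

Let $n=(1+o(1))\log N\ge\log N$ be the mean number of points per unit volume, and put

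$$\mu=\frac1n\sum\delta_{t_i},\qquad a(y)=\mu(B_y).$$

By the definition of $R_N$, we have $a\ge1/n$ everywhere. The intersection of two unit balls at distance $|z|\le2$ lies in a ball of radius $(1-|z|^2/4)^{1/2}$, so

$$(U*U)(z)\le(1-|z|^2/4)_+^{D/2}. \tag{5.1}$$

Divide $T$ into congruent cubes whose side, in the original units, is asymptotic to $h_N/\log\log N$. In this section $g$ is the average density of $\mu$ on these cubes. Put

$$\mathcal H(g)=g\log g-g+1\ge(1-\sqrt g)^2,\qquad V=\varphi_L,\quad L=10h_N/R_N\in[9,10].$$

The only further properties of the sample that we need are the following.

**Lemma 5.1**

*There is an absolute $\eta\in(0,1)$ such that, with $\Omega=\{a\le\eta\}$, w.h.p. and for all $x$,*

$$\int_{B(x,20)}\mathcal H(g)\le2, \tag{5.2}$$

$$\int_{\Omega\cap B(x,2)}a^{-2}\le C2^{-D}, \tag{5.3}$$

$$V*(dt-\mu)=\Delta u\quad\text{with}\quad\|u\|_\infty\le e^{-cD}. \tag{5.4}$$

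In the probability estimates we use the deterministic unit $h_N$, for which the intensity is $n_0=\log N$. By (1.3), the conclusions transfer to the unit $R_N$.

For (5.2), consider a block of cubes just containing a ball of radius $21$. A prescribed vector of counts in the block has probability at most $\exp(-n_0\int\mathcal H(g))$. This is Chernoff's bound with test function $\log g$. W.h.p. no cube contains more than $n_0^2$ points. With this restriction there are $N^{1+o(1)}$ choices of a block and a vector of counts. A choice with $\int\mathcal H(g)>2$ has probability at most $N^{-2}$, so (5.2) follows.

For (5.3), take $y,y'$ with $|y-y'|\le5$. Suppose that their unit balls contain at most $j$ points each, where $1\le j\le2n_0$. Put $v=\min(|y-y'|,1)^2/4$. Move the centers by at most $1/(Dn_0)$ to a fixed grid, and reduce the radii by that amount. By (5.1), the union of the reduced balls has volume at least $1+v-2/n_0$. It contains at most $2j$ points.

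If $v\ge21\sqrt{j/n_0}$, the expected count $m$ of this union is at least $(\sqrt{n_0}+3\sqrt j)^2$. The probability of at most $2j$ points is then bounded by

$$\exp\big(-(\sqrt m-\sqrt{2j})^2\big)\le N^{-1}e^{-2\sqrt{n_0}}.$$

The number of choices of $j$ and of the two grid points is at most $N$ times a power of $n_0$. So w.h.p. none of these events occurs.

Return to the unit $R_N$, where every unit ball contains at least one point. For a sufficiently small absolute $\eta$ and all $t\le\eta$, we have shown that $\{a\le t\}\cap B(x,2)$ has diameter at most $\frac12(t/\eta)^{1/4}$. Its volume is thus at most $2^{-D}(t/\eta)^{D/4}$. Summing over dyadic values of $t/\eta$ gives (5.3) for $D\ge12$.

For (5.4), telescope as in (2.7) over the scales $t=10\cdot2^j$. By (2.1), the Newtonian potentials of $\varphi$ and $\varphi_2$ lie between $0$ and $1$, so $|K|\le1$. Both the $L^2$ and the $L^\infty$ norm of $t^2K_t$ are therefore at most $t^2(2/t)^{D/2}$.

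Apply (2.2) with $q=(2D+1)\log N$ on a grid of $N^{2D}$ points; the error between grid points is negligible. W.h.p. the sum over all scales is uniformly bounded by

$$CD\sum_tt^2(2/t)^{D/2}+o(1)\le CD\,5^{-D/2}.$$

The remaining term, at a scale comparable to the torus, contributes $O(h_N^{-2}\sqrt{\log N/N})=o(1)$. ∎

The rest of the argument is deterministic. Put

$$\lambda=0.9^D,\qquad M=\lambda^{-1/4},\qquad d=U*|1-g| .$$

Call a sample point *crowded* if $g>M$ on its cube. For every $m>e$, (5.2) bounds the integral of $g$ over $B(x,20)\cap\{g>m\}$ by $2/(\log m-1)$. In particular, the crowded points in a unit ball have mass at most $C/D$. The same bound shows that the cubes meeting a sphere of radius at most one have mass $o(1)$. Thus $\mu$ and $g$ give such balls the same mass up to $o(1)$, and $|1-a|\le d+o(1)$.

Splitting (5.1) at $|z|=0.9$ gives $U*U*U\le2\lambda$. Since $|1-g|\le2|1-\sqrt g|+(1-\sqrt g)^2$, Schwarz's inequality and (5.2) give

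$$d\le2\sqrt2+2,\qquad U*U*d\le8\sqrt\lambda,\qquad\int_{B(x,13)}d\le5\cdot20^{D/2}. \tag{5.5}$$

We also need

$$\|d\|_{L^2(B_x)}\le C/D. \tag{5.6}$$

The part of $|1-g|$ where $g>M$ contributes at most $C/D$ pointwise. The other part has norm at most $\sqrt2(1+\sqrt M)$ in $L^2(B(x,2))$. The operator $F\mapsto1_{B_x}(U*F)$ has norm at most $\sqrt{2\lambda}$ on $L^2$, by Schur's test for its product with its adjoint. This proves (5.6).

We now share each location $y$ among the sample points in $B_y$. If $y\in\Omega$ we use all of them, and otherwise only the uncrowded ones. Let $\tilde a(y)$ be the mass of the points used. Put $w_x(y)=1/\tilde a(y)$ if the sample point $x$ is used, and $w_x(y)=0$ if not. Then

$$\int w_x(y)\,d\mu(x)=1,\qquad0\le a-\tilde a\le C/D,\qquad w_x\le2/\eta\ \text{ outside }\Omega. \tag{5.7}$$

Let $s=1/D$ and $B'_x=B(x,1-s)$, so that $|B'_x|\ge1/4$. For $F$ supported in $B_x$, let $A_xF$ be the function which is affine on $B'_x$, vanishes elsewhere, and has the same mass and first moment as $F$. A coordinate has mean square $1/(D+2)$ on the unit ball, so

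$$\|A_xF\|_\infty\le C\min\big(D\|F\|_1,\ \sqrt D\,\|F\|_2\big). \tag{5.8}$$

Define

$$\mathcal Qf=\int A_x(w_xf)\,d\mu(x).$$

**Lemma 5.2**

*For bounded $f$ we have $\mathcal Qf-V*f=\operatorname{div}\operatorname{div}\Sigma[f]$, with $\Sigma[f]$ linear in $f$. If $|f|\le d+U_s*d+o(1)$, then $\|\Sigma[f]\|_\infty\le e^{-cD}$.*

First, (5.8) gives

$$|\mathcal Qf(y)|\le CD\int_{B(y,2)}|f(y')|\Big(\int_{B_y}w_x(y')\,d\mu(x)\Big)dy'.$$

The inner integral is always at most $1$. For $y'\notin\Omega$ only uncrowded points enter, so it is at most $(2/\eta)M\,(U*U)(y-y')+o(1)$. By (5.3) and (5.5),

$$\|\mathcal Qf\|_\infty\le CD(\lambda^{1/4}+2^{-D}). \tag{5.9}$$

Next we use a consequence of Taylor's formula with integral remainder. If a measure $k$ is supported in a ball of radius $\rho$ and annihilates affine functions, then

$$k=\operatorname{div}\operatorname{div}\sigma,\qquad\|\sigma\|_{TV}\le\tfrac12\rho^2\|k\|_{TV}, \tag{5.10}$$

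where the matrix measure $\sigma$ is supported in the same ball and depends linearly on $k$. Write

$$\mathcal Qf-V*f=(\delta_0-V)*\mathcal Qf+V*\int\big(A_x(w_xf)-w_xf\big)\,d\mu(x).$$

Apply (5.10) to $\delta_0-V$ and to each term of the integral. The first part contributes a matrix field bounded by $100\|\mathcal Qf\|_\infty$. Since $V\le2\cdot9^{-D}$, the second contributes at $y$ at most

$$CD\,9^{-D}\int_{B(y,12)}|f|\le CD\,2^{-D},$$

by (5.5), (5.7) and (5.8). Together with (5.9), this proves the lemma. ∎

Put $a'(y)=\mu(B'_y)$ and $\mathcal E=\{a'<1/8\}$. Since $|B'_y|\ge1/4$, we have $1_{\mathcal E}\le9d$. For a bounded matrix field $\Sigma$ define

$$J\Sigma=\operatorname{div}\operatorname{div}\big(\varphi_s*(1_{\mathcal E}\Sigma)\big).$$

By (2.1),

$$|J\Sigma|\le CD^4\|\Sigma\|_\infty\min(1,U_s*d). \tag{5.11}$$

By (5.5), $V*J\Sigma$ is the double divergence of a field bounded by $C2^{-D}\|\Sigma\|_\infty$. Also $V*(1-a)=\Delta(U*u)$, with $u$ as in (5.4). Lemma 5.2 therefore yields

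$$\mathcal Q(1-a)=\operatorname{div}\operatorname{div}\Sigma_0,\qquad\mathcal QJ\Sigma=\operatorname{div}\operatorname{div}(\mathcal L\Sigma),$$

where $\|\Sigma_0\|_\infty\le e^{-cD}$ and $\mathcal L$ is a linear operator on $L^\infty$ of norm at most $e^{-cD}$.

Solve $\Sigma=\Sigma_0+\mathcal L\Sigma$ by a geometric series, and set $f=1-a+J\Sigma$. Then $\mathcal Qf=\operatorname{div}\operatorname{div}\Sigma$ and $\|\Sigma\|_\infty\le2e^{-cD}$. For each sample point $x$ define

$$p_x=1_{B_x}+\big[w_xf-\varphi_s*A_x(w_xf)\big]+\operatorname{div}\operatorname{div}\Big(\varphi_s*\frac{1_{B'_x\setminus\mathcal E}\,\Sigma}{a'}\Big). \tag{5.12}$$

The bracket and the last term are supported in $B_x$ and annihilate affine functions. Hence $p_x$ has mass one and barycenter $x$. Moreover

$$\int p_x\,d\mu(x)=a+(f-\varphi_s*\mathcal Qf)+(\varphi_s*\mathcal Qf-J\Sigma)=1 .$$

Only positivity remains to be checked. At a point of $B_x$ where $w_x=0$ we have $1+w_xf=1$. At the other points, (5.7), (5.11) and $\tilde a\le a\le6$ give

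$$1+w_xf=\frac{1-(a-\tilde a)+J\Sigma}{\tilde a}\ge\frac1{12}.$$

By (5.3), (5.6), (5.7) and (5.11),

$$\|w_xf\|_2\le\frac2\eta\|f\|_{L^2(B_x)}+\|f\|_\infty\Big(\int_{\Omega\cap B_x}a^{-2}\Big)^{1/2}\le\frac CD .$$

Thus $|\varphi_s*A_x(w_xf)|\le CD^{-1/2}$, by (5.8). The last term of (5.12) is at most $CD^4e^{-cD}$ in absolute value.

It follows that $p_x\ge0$ once $D$ exceeds an absolute constant. The functions $\chi_i=p_{t_i}/n$ then satisfy the hypotheses of Lemma 2.1 with $r=R_N$. This proves (c). ∎

## 6. Examples

In this section we return to the discretization error (1.2).

**Example 6.1**

Let $t$ be a time, so that $D=1$. With $\beta$ a Brownian bridge, put $u(t)=\int_0^t\beta-t\int_0^1\beta$. Then $u$ is periodic and $u''$ has the law of $W$. In (1.4), $f''$ can be any smooth function of mean zero, so

$$\sqrt N\,r_N^2\to2(\max u-\min u)\quad\text{in law}.$$

For $y=A\sin2\pi kt$ and optimal cells, the bound (1.2) is small against the noise when

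$$\frac{k^2}{\sqrt N}\,\frac A{\sigma_\nu}\ll1 .$$

The relation (2.48) of Sansó and Sona, derived for regular cells, has $N^2$ in place of $\sqrt N$. For a random sample the power of $N$ cannot be improved, since the average of the signed errors over the cells is $N^{-1/2}\xi_N(y)$.

For a field sampled in space and time, $D=4$, the factor $r_N^2$ in (1.2) has order $\sqrt{\log N/N}$. This is only $\sqrt{\log N}$ times its order for a regular grid.

**Example 6.2**

The rate in low dimensions depends on the volumes being prescribed exactly. Divide $T$ into cubes of side $\ell\to0$, with $N\ell^D/\log N\to\infty$. By (2.2), w.h.p. the rescaled empirical moments of order at most two are within $o(1)$ of their expectations in every cube.

In each cube we can therefore choose weights $(1+o(1))/N$, affine in $t_i$, which reproduce its volume and barycenter. By (5.10), the weighted sample smoothed by $\varphi_\ell$ differs from $1$ by $\operatorname{div}\operatorname{div}\Sigma$, with $\|\Sigma\|_\infty\le C_D\ell^2$. By (2.5), this smoothed density is w.h.p. at least $1/2$.

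The proofs of Lemmas 2.1 and 2.2 apply equally to unequal weights. In any dimension we thus obtain, w.h.p., cells of radius $O(\ell)$ with exact barycenters and with volumes $(1+o(1))/N$.

## 7. Conclusions

Around a uniform random sample on the torus, cells with exactly equal volumes and exact barycenters exist w.h.p., and their least size is governed by one of two obstructions. Up to dimension three it is the fluctuation of the sample on the scale of the whole region, and the Wiener measure describes the limit. From dimension four on it is the largest empty ball, up to a constant factor. In sufficiently high dimension that ball gives the exact answer.

The proof gives a large value of $D_0$, which we have not estimated. We do not know whether $r_N=R_N$ w.h.p. already in dimensions four and five. Our cells are only measurable sets. Conditions on their shape, variable densities of measurements and curved regions such as the sphere remain to be studied.

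## References

Ambrosio L., Stra F., Trevisan D., 2019 "A PDE approach to a 2-dimensional matching problem" Probability Theory and Related Fields 173.

Balzer M., Schlömer T., Deussen O., 2009 "Capacity-constrained point distributions: a variant of Lloyd's method" ACM Transactions on Graphics 28.

Bołbotowski K., Bouchitté G., 2024 "Kantorovich–Rubinstein duality theory for the Hessian" arXiv preprint.

Bousquet O., 2002 "A Bennett concentration inequality and its application to suprema of empirical processes" Comptes Rendus Mathématique 334.

Caracciolo S., Lucibello C., Parisi G., Sicuro G., 2014 "Scaling hypothesis for the Euclidean bipartite matching problem" Physical Review E 90.

Cheng X., Otto F., Palmieri M., Wachtel A., 2026 "A geometrically linear approximation of min-max optimal matching" arXiv:2609.08680.

Dvoretzky A., Wald A., Wolfowitz J., 1951 "Relations among certain ranges of vector measures" Pacific Journal of Mathematics 1.

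Huesmann M., Trevisan D., 2019 "A Benamou–Brenier formulation of martingale optimal transport" Bernoulli 25.

Janson S., 1986 "Random coverings in several dimensions" Acta Mathematica 156.

Leighton T., Shor P., 1989 "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms" Combinatorica 9.

Levine L., Murugan M., Peres Y., Ugurcan B., 2016 "The divisible sandpile at critical density" Annales Henri Poincaré 17.

Sansó F., Sona G., 1995 "The theory of optimal linear estimation for continuous fields of measurements" Manuscripta Geodaetica 20, 204–230.

Shor P., Yukich J., 1991 "Minimax grid matching and empirical measures" Annals of Probability 19.

Strassen V., 1965 "The existence of probability measures with given marginals" Annals of Mathematical Statistics 36.
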